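# A Short Proof of Distributed Output Regulation with Transient Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seyboth, Ren and Allgöwer constructed a distributed output feedback regulator under which linear agents track references, reject disturbances, and synchronize their transients at a prescribed exponential rate. This note gives a short, self-contained proof of their main theorem. As in the original, the agents share their undisturbed dynamics and satisfy the usual stabilizability, detectability and regulator equation conditions. The directed graph has a spanning tree rooted at the informed agent, and the observer error systems decay faster than the prescribed rate. Superposition removes all external signals. A recursion based on the Cayley–Hamilton theorem then gives synchronization, and stability follows from synchronization. The proof needs no normal form of the Laplacian, no preliminary full information result, and no Riccati equation.

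**Index Terms.** Multi-agent systems, output regulation, synchronization, Cayley–Hamilton theorem.

## I. Introduction

In cooperative output regulation, every agent of a network must drive a regulation error to zero, although only some agents know the common reference. This asymptotic requirement does not keep the group together while one member recovers from a disturbance. Seyboth, Ren and Allgöwer [1] therefore couple the agents through estimates of their transient state components. Their main result [1, Theorem 4] states that, for agents with common dynamics, this coupling preserves regulation and makes the disagreement decay at a chosen rate. The purpose of this note is to prove that result more simply. All references to [1] concern the arXiv text; the later journal version has not been compared.

### A. Related Work

The regulator of [1] combines classical regulator theory [2] with the distributed observer approach of Su and Huang [3], [4]. Its analysis in [1] has four stages:

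1. The uncoupled closed loop is computed in error coordinates (Theorem 3).
2. The network is triangularized following Fax and Murray [5], in a basis adapted to the left and right null vectors of the Laplacian (proof of Theorem 2).
3. The full information case is solved in that basis and transformed back (Lemma 3).
4. The observer errors are added as a perturbation (Theorem 4).

Existence of the coupling gains is imported from the literature (Lemma 2).

Huang [6] later shortened the analysis of cooperative regulators by a separation argument. His regulators have no transient coupling, and his network step uses the Jordan form. For unforced networks, the eigenvalue criterion for synchronization at a given rate is known; see [7] and its restatement in [8, Proposition 1]. Tuna [9] obtains a synchronizing gain from a Riccati equation, again using triangularization. Combining these works shortens the first stage above. It still leaves a change of basis for the network and the passage from unforced to forced dynamics.

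### B. Contribution

The proof below differs from that route in three ways.

First, one evident solution of the closed loop is subtracted before anything is computed. All external signals disappear, and the transient component becomes the state itself. This is the classical steady-state argument (see [2] and [6, Remark 4]), applied to trajectories rather than closed-loop matrices.

Second, the forced network is treated directly by the single identity (6). This replaces the change of basis, the full information lemma, and the separate perturbation step. The recursion behind (6) is borrowed from Putzer's method for the matrix exponential [10]. I am not aware of an earlier use of it for network synchronization.

Third, synchronization is proved before stability. Once the agents agree, the coupling is a vanishing input to each of them, so the common mode never has to be identified.

Existence of the gains is also proved, by a variant of the argument in [9] that needs only a Lyapunov equation. One hypothesis of [1], on the distributed observer gain, admits two readings. Example 1 shows that it must refer to the actual observer error system, because the theorem is false under the other reading.

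### C. Outline

Section II fixes notation. Section III states the problem and proves the network lemma. Section IV describes the regulator and shows that its gains exist. Section V proves the theorem, and Section VI concludes.

## II. Preliminaries

A complex square matrix is called *$\alpha$-stable* if all its eigenvalues have real part less than $-\alpha$. A linear autonomous system has *decay rate* $\eta$ if there is a $c$ such that all its solutions satisfy $\|z(t)\|\le c e^{-\eta t}\|z(0)\|$ for $t\geq0$. Its matrix is then $\alpha$-stable for every $\alpha<\eta$. The vector of ones is $\mathbf 1$, and $^*$ denotes the conjugate transpose.

For $\rho\ge0$, the notation $f=O(\rho e^{-\alpha t})$ means $\|f(t)\|\le c\rho e^{-\alpha t}$ for all $t\ge0$, with $c$ independent of $\rho$ and of the solution considered. The notation $O(\rho)$ is analogous. The only analytic tool is the following implication, valid for $\alpha$-stable $M$:

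$$
\dot z=Mz+O(\rho e^{-\alpha t}),\quad z(0)=O(\rho)
\quad\Longrightarrow\quad z=O(\rho e^{-\alpha t}). \tag{1}
$$

It follows from variation of constants, since $\|e^{Mt}\|\le ce^{-\beta t}$ for some $\beta>\alpha$.

## III. Problem Setup

### A. Agent Models and External Signals

Agent $k\in\{1,\dots,N\}$ has state $x_k$, input $u_k$, measurement $y_k$ and regulation error $e_k$:

$$
\begin{aligned}
\dot x_k&=Ax_k+Bu_k+B_k^d d_k,\\
y_k&=C_kx_k+D_ku_k+D_k^d d_k,\\
e_k&=C^ex_k+D^eu_k+D_k^{ed}d_k.
\end{aligned} \tag{2}
$$

The matrices $A,B,C^e,D^e$ are common to all agents, as in [1, Assumption 6]. The other matrices may depend on $k$. The external signal has a global and a local part:

$$
d_k=\begin{bmatrix}d^g\\ d_k^\ell\end{bmatrix},\qquad
\dot d^g=S^gd^g,\qquad \dot d_k^\ell=S_k^\ell d_k^\ell. \tag{3}
$$

Accordingly, write $S_k=\operatorname{diag}(S^g,S_k^\ell)$, $B_k^d=[B_k^g\;\;B_k^\ell]$ and $D_k^d=[D_k^g\;\;D_k^\ell]$.

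### B. Information Structure

Agent $k$ receives data from its set $\mathcal N_k$ of in-neighbors in a directed graph $\mathcal G$. The Laplacian is defined by

$$
(L_{\mathcal G}p)_k=\sum_{j\in\mathcal N_k}(p_k-p_j).
$$

It satisfies $L_{\mathcal G}\mathbf 1=0$. Its eigenvalues, listed with algebraic multiplicity, are $\lambda_1=0,\lambda_2,\dots,\lambda_N$.

### C. The Distributed Output Regulation Problem

**Problem 1.** Give each agent a linear dynamic controller that uses only the measurements and controller states of that agent and its neighbors. The following must hold for all initial plant and controller states.

- **P1)** If all $d_k$ vanish, then all plant and controller states tend to zero.
- **P2)** For every solution of (3), all $e_k$ tend to zero.

### D. List of Assumptions

Fix rates $\eta>\gamma>0$. The following are Assumptions 1′, 2′, 3, 4 and 5 of [1].

**Assumption 1.** $(A+\gamma I,B)$ is stabilizable.

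**Assumption 2.** For each $k$, $(\bar A_k+\eta I,\bar C_k)$ is detectable, where

$$
\bar A_k=\begin{bmatrix}A&B_k^\ell\\0&S_k^\ell\end{bmatrix},\qquad
\bar C_k=\begin{bmatrix}C_k&D_k^\ell\end{bmatrix}.
$$

**Assumption 3.** Agent 1 measures $d^g$ in addition to $y_1$.

**Assumption 4.** For each $k$, there are matrices $\Pi_k,\Gamma_k$ with

$$
\Pi_kS_k=A\Pi_k+B\Gamma_k+B_k^d,\qquad
0=C^e\Pi_k+D^e\Gamma_k+D_k^{ed}. \tag{4}
$$

**Assumption 5.** $\mathcal G$ contains a directed spanning tree rooted at node 1.

Since $S_k$ is block diagonal, (4) consists of the global and local regulator equations of [1] written side by side. Any solution may be used below.

### E. Synchronization under Decaying Inputs

**Lemma 1.** *Let $\mathcal G$ be any directed graph, and let $M-\lambda_iQ$ be $\alpha$-stable for $i=2,\dots,N$. Suppose that*

$$
\dot z_k=Mz_k+Q\sum_{j\in\mathcal N_k}(z_j-z_k)+O(\rho e^{-\alpha t}) \tag{5}
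$$

*for all $k$, and that all initial differences $z_j(0)-z_k(0)$ are $O(\rho)$. Then all differences $z_j-z_k$ are $O(\rho e^{-\alpha t})$.*

*Proof.* With $Z=[z_1\;\cdots\;z_N]$, equation (5) reads

$$
\dot Z=MZ-QZL_{\mathcal G}^{\mathsf T}+O(\rho e^{-\alpha t}).
$$

The matrix $L_{\mathcal G}^{\mathsf T}$ maps all of $\mathbb C^N$ into the hyperplane $W=\{v:\mathbf 1^{\mathsf T}v=0\}$. Its restriction to $W$ therefore has eigenvalues $\lambda_2,\dots,\lambda_N$.

Let $v_1\in W$ be the difference of the $j$th and $k$th unit vectors, and put $v_i=(L_{\mathcal G}^{\mathsf T}-\lambda_iI)v_{i-1}\in W$ for $i=2,\dots,N$. Then $v_N=0$ by the Cayley–Hamilton theorem, and

$$
\frac{d}{dt}(Zv_{i-1})=(M-\lambda_iQ)\,Zv_{i-1}-Q\,Zv_i+O(\rho e^{-\alpha t}). \tag{6}
$$

Each $Z(0)v_{i-1}$ is $O(\rho)$, since the entries of $v_{i-1}$ sum to zero. By (1), the bound $O(\rho e^{-\alpha t})$ thus passes from $Zv_i$ to $Zv_{i-1}$. It holds for $Zv_N=0$, and hence for $Zv_1=z_j-z_k$. ∎

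## IV. The Distributed Regulator

The transient component, its estimate, and the synchronization error are

$$
\epsilon_k=x_k-\Pi_kd_k,\qquad
\hat\epsilon_k=\hat x_k-\Pi_k\hat d_k,\qquad
\epsilon_k^s=\epsilon_k-\frac1N\sum_{j=1}^N\epsilon_j,
$$

where $\hat d_k$ stacks the estimates $\hat d_k^g$ and $\hat d_k^\ell$. The regulator of [1] consists of the distributed observer

$$
\hat d_1^g=d^g,\qquad
\dot{\hat d}{}_k^g=S^g\hat d_k^g+K\sum_{j\in\mathcal N_k}(\hat d_j^g-\hat d_k^g)\quad(k\ge2), \tag{7}
$$

the local observers

$$
\frac{d}{dt}\begin{bmatrix}\hat x_k\\ \hat d_k^\ell\end{bmatrix}
=\begin{bmatrix}A\hat x_k+Bu_k+B_k^d\hat d_k\\ S_k^\ell\hat d_k^\ell\end{bmatrix}
+L_k\big(y_k-C_k\hat x_k-D_ku_k-D_k^d\hat d_k\big), \tag{8}
$$

and the control law

$$
u_k=\Gamma_k\hat d_k-F\hat\epsilon_k+H\sum_{j\in\mathcal N_k}(\hat\epsilon_j-\hat\epsilon_k). \tag{9}
$$

The first two terms of (9) equal $-F\hat x_k+(\Gamma_k+F\Pi_k)\hat d_k$, which is the form used in [1]. The regulator has the information structure required in Problem 1.

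Call the real gains $F,L_k,K,H$ *admissible* if they satisfy the following conditions.

- **G1)** $A-BF$ is Hurwitz.
- **G2)** Each system $\dot\xi=(\bar A_k-L_k\bar C_k)\xi$ has decay rate $\eta$.
- **G3)** The error system of (7), namely
$$
\delta_1=0,\qquad
\dot\delta_k=S^g\delta_k+K\sum_{j\in\mathcal N_k}(\delta_j-\delta_k)\quad(k\ge2), \tag{10}
$$
has decay rate $\eta$.
- **G4)** $A-BF-\lambda_iBH$ is $\gamma$-stable for $i=2,\dots,N$.

**Lemma 2.** *Under Assumptions 1, 2 and 5, admissible gains exist. Moreover, $F$ may be any matrix satisfying G1.*

*Proof.* Assumptions 1 and 2 provide $F$ and $L_k$ directly.

For $K$ and $H$ we need the standard fact [11] that Assumption 5 implies $\operatorname{Re}\lambda_i>0$ for $i\ge2$. Here is a proof. By Gershgorin's theorem, every nonzero eigenvalue has positive real part. If $L_{\mathcal G}p=0$ with $p$ real, a node where $p$ is maximal shares that value with all its in-neighbors. Following the tree backwards gives $p_1=\max_k p_k$, and likewise $p_1=\min_k p_k$. So the kernel is spanned by $\mathbf 1$. Finally, $L_{\mathcal G}p=\mathbf 1$ fails at a minimal entry of $p$. Hence zero is an algebraically simple eigenvalue.

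*Choice of $K$.* Delete all edges entering node 1. The resulting graph still satisfies Assumption 5, so its Laplacian eigenvalues $\lambda_2',\dots,\lambda_N'$ have positive real parts. For $K=\kappa I$ with $\kappa$ large, all $S^g-\lambda_i'K$ with $i\ge2$ are $\eta$-stable. Solutions of (10) satisfy (5) on this graph, with $M=S^g$, $Q=K$ and no input. Since $\delta_1=0$, Lemma 1 with $\rho=\|\delta(0)\|$ gives G3.

*Choice of $H$.* Put $A_0=A-BF+\gamma I$. By Assumption 1, some $A_0-BF_0$ is Hurwitz. Let $P>0$ solve the Lyapunov equation

$$
(A_0-BF_0)^{\mathsf T}P+P(A_0-BF_0)=-I-F_0^{\mathsf T}F_0.
$$

Set $R=B^{\mathsf T}P$ and $H=hR$, where $2h\operatorname{Re}\lambda_i\ge1$ for all $i\ge2$. Completing the square gives

$$
\begin{aligned}
&(A_0-\lambda_iBH)^*P+P(A_0-\lambda_iBH)\\
&\qquad=-I-(F_0-R)^{\mathsf T}(F_0-R)-(2h\operatorname{Re}\lambda_i-1)R^{\mathsf T}R<0.
\end{aligned}
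$$

Evaluating this form at an eigenvector shows that every eigenvalue of $A_0-\lambda_iBH$ has negative real part. This is G4. ∎

The choice of $K$ is that of [3]. The choice of $H$ follows [9, Lemma 1], with one step of Kleinman's iteration [12] in place of the Riccati equation.

Theorem 4 of [1] asks that the systems corresponding to $L_k$ and $K$ have decay rate $\eta$. Its proof applies this to the observer errors, as in G2 and G3. However, [1, Theorem 3] selects $K$ by testing the matrices $S^g-\lambda_iK$ with the eigenvalues of the original graph. If no edge enters node 1, that test at rate $\eta$ suffices: Lemma 1 gives G3 with any $\eta'\in(\gamma,\eta)$ in place of $\eta$. In general it does not suffice.

**Example 1.** Take two agents joined in both directions, so $\lambda_2=2$. Let

$$
\dot x_k=u_k+d_k^\ell,\qquad y_k=x_k,\qquad e_k=x_k-d^g,\qquad S_k^\ell=0,\qquad S^g=K=1,
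$$

and let agent 1 measure $d^g$. Assumptions 1–5 hold, and $S^g-\lambda_2K=-1$. Yet for $d^g=0$, equation (7) gives $\dot{\hat d}{}_2^g=0$. Thus P1 fails, whatever the other gains are.

## V. Transient Behavior: Identical Agents

**Theorem 1** (Seyboth, Ren and Allgöwer [1, Theorem 4]). *Let the agents (2), (3) satisfy Assumptions 1–5 with $\eta>\gamma>0$. Then admissible gains exist. For every admissible choice, the regulator (7)–(9) solves Problem 1, and there is a constant $c$ such that every closed-loop solution satisfies*

$$
\|\epsilon_k^s(t)\|\le c\rho e^{-\gamma t}\qquad(t\ge0,\;k=1,\dots,N), \tag{11}
$$

*where*

$$
\rho=\sum_{j=1}^N\Big(\|\epsilon_j^s(0)\|+\|\hat x_j(0)-x_j(0)\|+\|\hat d_j(0)-d_j(0)\|\Big).
$$

*Proof.* Existence is Lemma 2. Fix any admissible gains.

*Step 1: It suffices to treat $d_k=0$.* For any solution of (3), the signals

$$
x_k=\hat x_k=\Pi_kd_k,\qquad \hat d_k=d_k,\qquad u_k=\Gamma_kd_k
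$$

form a closed-loop solution. Indeed, $\hat\epsilon_k$ and all coupling and correction terms in (7)–(9) vanish, while (4) gives the state equation and $e_k=0$.

The closed loop, including (3), is linear. We may therefore subtract this solution from any solution with the same external signals. Doing so makes every $d_k$ zero. It leaves $e_k$, $\epsilon_k$, the observer errors and $\rho$ unchanged. From now on, $d_k=0$ and hence $\epsilon_k=x_k$.

*Step 2: The observers contribute a decaying input.* Equation (7) is now (10), so $\hat d_k^g=O(\rho e^{-\gamma t})$ by G3. Let $\xi_k$ stack $\hat x_k-x_k$ and $\hat d_k^\ell$. By (2) and (8),

$$
\dot\xi_k=(\bar A_k-L_k\bar C_k)\xi_k+
\left(\begin{bmatrix}B_k^g\\0\end{bmatrix}-L_kD_k^g\right)\hat d_k^g.
$$

Since $\eta>\gamma$, G2 and (1) give $\xi_k=O(\rho e^{-\gamma t})$. Thus both $\hat d_k$ and $\hat\epsilon_k-x_k$ are $O(\rho e^{-\gamma t})$. Substituting (9) into (2) yields

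$$
\dot x_k=(A-BF)x_k+BH\sum_{j\in\mathcal N_k}(x_j-x_k)+O(\rho e^{-\gamma t}). \tag{12}
$$

*Step 3: Synchronization, then stability.* The initial differences satisfy $x_j(0)-x_k(0)=\epsilon_j^s(0)-\epsilon_k^s(0)=O(\rho)$. By G4, Lemma 1 applies to (12) and gives

$$
x_k-x_j=O(\rho e^{-\gamma t}).
$$

Averaging over $j$ proves (11).

The same bound reduces (12) to $\dot x_k=(A-BF)x_k+O(\rho e^{-\gamma t})$. By G1, the matrix $A-BF$ is $\alpha$-stable for some $\alpha\in(0,\gamma]$. Hence $x_k\to0$ by (1), applied with $\rho+\|x_k(0)\|$ in place of $\rho$. Together with Step 2, this shows that $\hat x_k$, $\hat d_k$, $u_k$ and $e_k$ tend to zero. This proves P1. It also proves P2, because Step 1 did not change $e_k$. ∎

**Remark 1.** Two results that [1] uses as intermediate stages follow from the same argument.

- In the full information case [1, Lemma 3], the estimates are replaced by the true values. Equation (12) then holds without an input, and $\rho$ contains only the initial synchronization errors.
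- For non-identical agents without transient coupling [1, Theorem 3], suppose that all $A_k-B_kF_k$ and $\bar A_k-L_k\bar C_k$ are Hurwitz and that (10) is exponentially stable. Steps 1 and 2 apply with agent-dependent matrices and a sufficiently small $\gamma>0$. They give $\dot x_k=(A_k-B_kF_k)x_k+O(\rho e^{-\gamma t})$, and P1 and P2 follow as above.

## VI. Conclusion

For given admissible gains, the main theorem of [1] follows from superposition, variation of constants, and the Cayley–Hamilton theorem. The argument covers directed graphs with complex or defective Laplacian eigenvalues without any case distinction. Gershgorin's theorem and one Lyapunov equation enter only to show that such gains exist. The pole placement and robust design procedures of [1, Theorems 2 and 5] are separate results and are not treated here.
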